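# UNIFORM APPROXIMATION OF GAUSSIAN FIELDS: ASYMPTOTIC CONSTANTS AND EXPLICIT SUBSPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be a centered Gaussian field on $[0,1]^d$ whose covariance is a product of kernels with Sacks-Ylvisaker regularity of order zero, for instance the Brownian sheet. Errors are measured by moments of a weighted supremum norm. For $d\ge2$ we find the asymptotic constant for reconstruction of $X$ from $n$ optimally chosen linear functionals. For $d\ge3$ we find the constant for best approximation from an optimally chosen $n$-dimensional subspace, and it is strictly smaller. For a periodic model field, explicit constructions come arbitrarily close to both constants, while the Karhunen-Loève expansion is not optimal if $d\ge3$. For $d=1$ we construct explicit subspaces with errors of the optimal order $n^{-1/2}$.

KEYWORDS: Brownian sheet, Sacks-Ylvisaker conditions, average widths, hyperbolic cross, expander graph, uniform norm.

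## 1. INTRODUCTION

Consider a centered Gaussian field $X$ on $[0,1]^d$ with continuous paths and covariance kernel
$$R(s,t)=R_1(s_1,t_1)\cdots R_d(s_d,t_d),$$
where each factor satisfies the Sacks-Ylvisaker conditions of order zero. Fix $1\le p<\infty$ and a positive continuous weight $w$, and put $\|f\|_w=\sup_t w(t)|f(t)|$.

We compare two ways of describing $X$ by $n$ numbers. One may observe bounded linear functionals $\lambda_1,\dots,\lambda_n$ on $C([0,1]^d)$ and apply a measurable mapping $\phi$ to the data. Or one may fix a subspace $U\subset C([0,1]^d)$ and take the element that is closest to the path. The minimal errors
$$e^{\rm lin}(n)=\inf_{\lambda_i,\phi}\big(E\|X-\phi(\lambda_1X,\dots,\lambda_nX)\|_w^p\big)^{1/p},\qquad e^{\rm sub}(n)=\inf_{\dim U\le n}\Big(E\inf_{u\in U}\|X-u\|_w^p\Big)^{1/p}$$
are the average linear and Kolmogorov widths of $X$.

For $d=1$, Müller-Gronbach and Ritter (1995) found the asymptotic constant for reconstruction from function values. Their Remark 4 raises two problems: to find the constant for arbitrary functionals, and to exhibit subspaces that beat the order $(\ln n/n)^{1/2}$. The existence of subspaces with errors of order $n^{-1/2}$ had been shown nonconstructively by Maiorov (1993). We solve the first problem for fields with $d\ge2$, its analogue for subspaces with $d\ge3$, and the second problem as posed.

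Let $a_n\approx b_n$ mean that $a_n/b_n\to1$, and put
$$\sigma_n=\frac{(\ln n)^{d-1}}{\pi^d(d-1)!\,\sqrt n},\qquad \tau_n=\sigma_n\sqrt{\ln n}.$$
We prove that
$$e^{\rm lin}(n)\approx\kappa_{d,0}\,\|w\|_2\,\tau_n\quad(d\ge2),\qquad e^{\rm sub}(n)\approx\kappa_{d,1}\,\|w\|_2\,\tau_n\quad(d\ge3).$$
The constants $\kappa_{d,1}<\kappa_{d,0}$ are given by one-dimensional integrals. For example, $\kappa_{2,0}=2$ and $\kappa_{3,1}=64/(15\sqrt5)$.

For the Brownian sheet, $\sigma_n$ is asymptotically the minimal root mean square error in $L_2$, see Papageorgiou and Wasilkowski (1990). Ritter, Wasilkowski, and Woźniakowski (1995) treat $L_2$-approximation for products of Sacks-Ylvisaker kernels. Earlier results on average widths of such fields in the uniform norm concern orders. The order of $e^{\rm lin}(n)$ is due to Maiorov and Wasilkowski (1996) for Brownian motion and to Kühn and Linde (2002) for the sheet. For sequence spaces, Ling and Wang (2026) obtain exact values in $\ell_q$ with $q<\infty$, and orders in $\ell_\infty$.

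The order of $e^{\rm sub}(n)$ is tied to worst case widths and small ball probabilities, see Creutzig (2002). The order of the logarithmic small ball probability of the sheet was found by Talagrand (1994) for $d=2$ and by Bilyk, Neumayer, and Ullrich (2026) for $d\ge3$. We therefore claim no novelty for the order $\tau_n$. The corresponding upper bounds for worst case widths use random subspaces, see the discussion in Käßemodel, Pozharska, and Ullrich (2026).

The main difficulty is a lower bound that holds for every subspace and loses no constant. We project away the first Wiener chaos of the best approximation, which has rank at most $n$, and test the error against a truncated exponential of the remaining field. For $d\ge3$ the nonlinear part of this test function turns out to be almost orthogonal to any given $n$-dimensional space.

Several ingredients come from elsewhere. Such exponentials and their truncation are used in multiplicative chaos, see Kahane (1985) and Berestycki (2017); here they play the role of the Riesz products of Temlyakov (1995). The form of the constants is familiar from the random energy models of Derrida (1985) and Bolthausen and Kistler (2006). Expander graphs replace random subspaces in Berinde *et al.* (2008) and in Guruswami, Lee, and Razborov (2010).

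Section 2 contains the assumptions, constructions, and theorems, and Section 3 contains the proofs. For Dudley's bound, Gaussian concentration, and the equivalence of moments of Gaussian seminorms we refer to Ledoux and Talagrand (1991), and for the Wiener chaos to Janson (1997).

## 2. RESULTS

We impose the following conditions on each factor $K=R_l$.

(A) *$K$ is continuous. Its partial derivatives of order at most two are continuous on each of the open triangles $s>t$ and $s<t$ and extend continuously to their closures.*

Subscripts $+$ and $-$ indicate that values on the diagonal are taken from the first and the second triangle, respectively.

(B) *$K_-^{(1,0)}(t,t)-K_+^{(1,0)}(t,t)=1$ for all $t$.*

(C) *The functions $K_+^{(2,0)}(t,\cdot)$ form a bounded subset of the reproducing kernel Hilbert space of $K$.*

Examples are $\min(s,t)$, $\min(s,t)-st$, and $\exp(-|s-t|)/2$.

For vectors we write $|\alpha|=\sum_l|\alpha_l|$, and inequalities are meant coordinatewise. Let $d\ge2$, let $m$ be the uniform distribution on the simplex $\Delta=\{\xi\in\mathbb R^d:\xi\ge0,\ |\xi|=1\}$, and let
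$$G(a)=m(\max\xi\le a)=\sum_{j=0}^d(-1)^j\binom dj(1-ja)_+^{d-1}.$$
Throughout, $\theta=0$ refers to linear functionals and $\theta=1$ to subspaces. Let $a^*$ be the largest maximizer of $G(a)/(da-\theta)$ on $]1/d,1]$. Define $\gamma=\gamma_\theta>0$ almost everywhere on $\Delta$ by
$$\frac{\gamma(\xi)^2}{2}=\begin{cases}(da^*-\theta)/G(a^*),&\max\xi\le a^*,\\ d/G'(\max\xi),&\max\xi>a^*,\end{cases}$$
and put
$$\kappa_{d,\theta}=\Big(\int_\Delta\gamma^{2/3}\,dm\Big)^{3/2}.$$

**Theorem 1.** *If $d\ge2$ then*
$$e^{\rm lin}(n)\approx\kappa_{d,0}\,\|w\|_2\,\tau_n.$$

**Theorem 2.** *If $d\ge3$ then*
$$e^{\rm sub}(n)\approx\kappa_{d,1}\,\|w\|_2\,\tau_n.$$
*If $d=2$ then $\limsup_n e^{\rm sub}(n)/\tau_n\le\kappa_{2,1}\|w\|_2$. Moreover, $\kappa_{d,1}<\kappa_{d,0}$ for every $d\ge2$.*

**Remark 1.** For $d=2$ we have $a^*=1$, so that $\kappa_{2,0}=2$ and $\kappa_{2,1}=\sqrt2$. For $d=3$ the constant equals $u^{-1/2}(1+3u^2/5)^{3/2}$ with $u=1-a^*$, where $a^*=\sqrt{2/3}$ if $\theta=0$ and $a^*=2/3$ if $\theta=1$. This gives $\kappa_{3,0}=2.405\ldots$ and $\kappa_{3,1}=1.908\ldots$.

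Both theorems will be reduced to the following periodic field. For $k\in(\mathbb Z\setminus\{0\})^d$ put $\langle k\rangle=|k_1\cdots k_d|$, and let $Y$ be centered Gaussian with covariance
$$\sum_k(2\pi)^{-2d}\langle k\rangle^{-2}e^{2\pi ik\cdot(s-t)}.$$
For $d=1$ this is a Brownian bridge minus its integral. Theorems 1 and 2 hold for $Y$, too, and we now describe nearly optimal methods for this field.

Define the dyadic block $r=r(k)\in\mathbb N^d$ of $k$ by $2^{r_l-1}\le|k_l|<2^{r_l}$, and its direction by $\xi(k)=r/|r|\in\Delta$. Define $N>1$ and $L$ by
$$n=\frac{2^d}{(d-1)!}\,NL^{d-1},\qquad L=\ln N.$$
Fix $0<\varepsilon<1$. Put $a_0=\theta/d$, and choose $a^*=a_1<\dots<a_I=1$ with steps of length at most $\varepsilon$. Let $\Delta_1=\{\max\xi\le a_1\}$ and $\Delta_i=\{a_{i-1}<\max\xi\le a_i\}$ for $i\ge2$. Put
$$m_i=m(\Delta_i),\qquad\gamma_i^2=\frac{2d(a_i-a_{i-1})}{m_i},\qquad\omega_i=\frac{\gamma_i^{2/3}}{\sum_lm_l\gamma_l^{2/3}}.$$
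The set
$$\Lambda_n=\bigcup_{i=1}^I\{k:\xi(k)\in\Delta_i,\ \langle k\rangle\le\omega_iN\}$$
is a hyperbolic cross whose radius depends on the direction. Let $S_n$ be the Fourier partial sum over $\Lambda_n$.

For $\theta=1$ we add a few more functions. A bipartite graph with left degree $D$ is a $(\nu,\eta)$-expander if every set of $s\le\nu$ left vertices has at least $(1-\eta)Ds$ neighbors. For fixed $\varepsilon$, any $\eta>0$, and any number $M\ge\nu$ of left vertices, Guruswami, Umans, and Vadhan (2009) construct such a graph explicitly, with
$$D=O\big((\ln M\cdot\ln\nu/\eta)^{1+1/\varepsilon}\big)$$
and at most $D^2\nu^{1+\varepsilon}$ right vertices.

Let $\mathcal Q_i$ be the partition of the torus into dyadic cubes of side $2^{-\lceil(a_i+\varepsilon)\log_2N\rceil}$. For $i=1,\dots,I$ take the expander with left vertex set $\mathcal Q_i$, $\nu=2\lceil N^{1-\varepsilon}\rceil$, and $\eta=1/L$. For each right vertex, form the indicator function of the union of the adjacent cubes, and average it over all translations by vectors from $[0,N^{-2}]^d$. Let $U_n$ be spanned by these continuous functions and by the real trigonometric polynomials with spectrum in $\Lambda_n$.

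**Theorem 3.** *Let $d\ge2$, and consider the field $Y$ with $w=1$. Given $\zeta>0$, statements* (i) *and* (ii) *hold for all sufficiently small $\varepsilon$.*

(i) *For $\theta=0$ we have $\#\Lambda_n\approx n$ and*
$$\limsup_n\tau_n^{-1}\big(E\|Y-S_nY\|_\infty^p\big)^{1/p}\le\kappa_{d,0}+\zeta.$$

(ii) *For $\theta=1$ we have $\dim U_n\approx n$ and*
$$\limsup_n\tau_n^{-1}\Big(E\inf_{u\in U_n}\|Y-u\|_\infty^p\Big)^{1/p}\le\kappa_{d,1}+\zeta.$$

(iii) *The Karhunen-Loève partial sums, taken over $\langle k\rangle\le N$, attain the constant $\kappa_{d,0}$ if and only if $d=2$.*

**Remark 2.** The constants have the following informal meaning. If the frequencies in the directions $\xi\le\alpha$ contribute to a peak of the error with intensity $\gamma(\xi)$, this is an event of probability about $N^{-\frac12\int_{\xi\le\alpha}\gamma^2dm}$. These frequencies distinguish about $N^{|\alpha|}$ locations. A linear method is spoiled by a single peak. The space $U_n$ can remove almost $N$ peaks, wherever they are. This leads to the constraint (1) below.

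Finally, let $d=1$. Denote by $\varphi_{j,1},\dots,\varphi_{j,2^j}$ the hat functions of height one on the dyadic intervals of length $2^{-j}$. We use graphs without short cycles, following Margulis (1982). Let
$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad A_\nu=A^\nu A^\top A^{-\nu}.$$
Fix $J\in\mathbb N$. For $j\ge J$ put $s_j=\max(0,\lfloor(2J-j)/3\rfloor)$. Let $\mathcal G_j=SL_2(\mathbb Z/2^{s_j}\mathbb Z)$, which is trivial if $s_j=0$, and let $D_j=\lceil2^j/\#\mathcal G_j\rceil$. Draw an edge from $x$ to $xA_\nu$ for every $x\in\mathcal G_j$ and $1\le\nu\le D_j$. Keep any $2^j$ of these edges, say $x_i\to y_i$ for $1\le i\le2^j$. Let $U^J$ be spanned by $R(\cdot,0)$, $R(\cdot,1)$, all $\varphi_{j,i}$ with $0\le j<J$, and the splines
$$\sum_{i=1}^{2^j}\big(f(y_i)-f(x_i)\big)\,\varphi_{j,i},\qquad j\ge J,\quad f:\mathcal G_j\to\mathbb R.$$

**Theorem 4.** *Let $d=1$. Then $\dim U^J\le3\cdot2^J+1$ and*
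$$\Big(E\inf_{u\in U^J}\|X-u\|_w^p\Big)^{1/p}\le C\,2^{-J/2},$$
*where $C$ depends only on $R$, $w$, and $p$.*

**Remark 3.** We do not determine the constant for $e^{\rm sub}(n)$ when $d\le2$. For reconstruction from function values with $d\ge2$, Theorem 1 provides a lower bound only.

## 3. PROOFS

Let $Z$ be a centered Gaussian field with continuous paths. Put
$$e_\theta(n,Z)=\inf_V\big(E\|Z-V\|_w^p\big)^{1/p},$$
where $V$ is a random element with values in some subspace of dimension at most $n$. For $\theta=0$ we also require $(Z,V)$ to be centered Gaussian. By Jensen's inequality, $V$ may be replaced by $E(V\mid Z)$.

Clearly $e_1(n,X)=e^{\rm sub}(n)$. We also have $e_0(n,X)=e^{\rm lin}(n)$. Indeed, the conditional mean is the optimal $\phi$, by symmetry of the conditional distribution. Conversely, for jointly Gaussian $V$ the coordinates of $E(V\mid X)$ are $L_p$-limits of linear combinations of values of $X$.

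The notation $K_1\ll K_2$ means that $K_2-K_1$ is positive semidefinite.

**Lemma 1.** *Let $Z_1,Z_2$ be continuous centered Gaussian fields with kernels $K_1,K_2$.*

(a) *If $K_1\ll K_2$ then $e_\theta(n,Z_1)\le e_\theta(n,Z_2)$, and $E\rho(Z_1)^p\le E\rho(Z_2)^p$ for every continuous seminorm $\rho$.*

(b) *If $(Z_1,Z_2)$ is Gaussian then $e_\theta(n_1+n_2,Z_1+Z_2)\le e_\theta(n_1,Z_1)+e_\theta(n_2,Z_2)$.*

*Proof.* For (a), realize $Z_2$ as the sum of $Z_1$ and an independent centered Gaussian field, and condition on $Z_1$. For (b), add approximations of the form $E(V_i\mid Z_i)$. $\square$

From here to the end of the proof of Theorem 3 we assume $d\ge2$.

**Lemma 2.** *The function $\gamma$ is nondecreasing in $\max\xi$, and it is nonconstant if $d\ge3$. We have $\kappa_{d,1}<\kappa_{d,0}$. For all $\alpha\ge0$ with $|\alpha|\ge1$,*
$$\frac12\int_{\xi\le\alpha}\gamma^2\,dm\le|\alpha|-\theta.\tag{1}$$

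*Proof.* For $d=2$ the first two sentences follow from Remark 1. Let $d\ge3$. The function $G'/d$ is the density of $\xi_1$ on the convex set $\{\xi_1=\max\xi\}$, so it is log-concave by Prékopa's theorem. It is continuous and vanishes at $1/d$ and $1$. Hence $a^*$ is an interior point, and $G'(a^*)$ equals the mean of $G'$ over $[\theta/d,a^*]$. Thus $G'$ takes a larger value to the left of $a^*$, and it decreases strictly on $[a^*,1]$. This proves the first sentence.

The minimum of $\gamma_\theta^2/2$ is $\min_a(da-\theta)/G(a)$, which is strictly larger for $\theta=0$ than for $\theta=1$. It follows that $\gamma_0=\max(\gamma_1,\min\gamma_0)$, and so $\kappa_{d,1}<\kappa_{d,0}$.

To prove (1), let $\tilde m=\frac12\gamma^2m$, and let $\alpha\wedge b$ have the coordinates $\min(\alpha_l,b)$. The function $\alpha\mapsto m(\xi\le\alpha)$ is symmetric and log-concave, hence at most $G(|\alpha|/d)$. By the choice of $a^*$,
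$$\tilde m(\xi\le\alpha\wedge a^*)\le(|\alpha\wedge a^*|-\theta)_+.$$
For $b\ge a^*$ the definition of $\gamma$ gives
$$\tilde m(\xi\le\alpha,\ \max\xi>b)\le\sum_l\tilde m(b<\xi_l=\max\xi\le\alpha_l)\le\sum_l(\alpha_l-b)_+=|\alpha|-|\alpha\wedge b|.$$
If $|\alpha\wedge a^*|\ge\theta$, take $b=a^*$ and add the two bounds. Otherwise $\theta=1$, and we choose $b$ with $|\alpha\wedge b|=1$. Then $\{\xi\le\alpha\wedge b\}$ is a null set, and the second bound suffices. $\square$

Note that $\sigma_n^2\approx(2\pi)^{-2d}n/N^2$ and $\tau_n\approx\sigma_n\sqrt L$. Put $z(k)=(\langle k\rangle/N,\xi(k))$.

**Lemma 3.** (a) *If $x>0$ and $A\subset\Delta$ has positive measure and a null boundary, then*
$$\#\{k:z(k)\in\,]0,x]\times A\}\approx x\,m(A)\,n,\qquad\sum_{z(k)\in]x,\infty[\times A}(2\pi)^{-2d}\langle k\rangle^{-2}\approx\frac{m(A)}{x}\,\sigma_n^2.$$

(b) *If $E_1,E_2$ are disjoint sets of the form $]x,x']\times A$, with $x$ and $A$ as in* (a) *and $x'<\infty$, then*
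$$\max_{v\in\mathbb Z^d}\#\{k:z(k)\in E_1,\ z(k-v)\in E_2\}=o(n).$$

*Proof.* There are $O(y(\ln2y)^{d-1})$ frequencies with $\langle k\rangle\le y$. In particular, for fixed $x$ and a prescribed coordinate $k_l$,
$$\#\{k:\langle k\rangle\le xN\}=O(NL^{d-2}/|k_l|).\tag{2}$$
So in (a) we may disregard all $k$ with $\min_l|k_l|\le L$ or $\langle k\rangle\le\sqrt N$. For the others we may replace counting by integration, and $\xi(k)$ by $y/|y|$, where $y_l=\ln|k_l|$. The resulting volume is asymptotically
$$\frac{2^dm(A)}{(d-1)!}\int_0^{\ln(xN)}e^uu^{d-1}\,du\approx x\,m(A)\,n.$$
Summation by parts yields the second formula.

For (b) fix $M>2$. By (2), only $O(n/L)$ of the frequencies $k$ in question have $|k_l|$ or $|k_l-v_l|$ in $[|v_l|/2,M|v_l|]$ for some $l$, uniformly in $v$. All others satisfy $|v_l|<|k_l|/M$ for every $l$. For these, $z(k)$ and $z(k-v)$ differ by $O(1/M+1/L)$, so $z(k)$ is that close to the boundary of $E_1$. Apply (a) and let $M\to\infty$. $\square$

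**Lemma 4.** *Statements* (i) *and* (ii) *of Theorem 3 hold.*

*Proof.* Since $\sum m_i\omega_i=1$, Lemma 3 gives $\#\Lambda_n\approx n$. The expanders contribute at most $N^{1-\varepsilon^2+o(1)}=o(n)$ dimensions.

The number $\gamma_i^2$ is the mean of $\gamma^2$ over $\Delta_i$, and $\gamma^2$ is integrable by (1). Hence $\gamma_1\le\dots\le\gamma_I$, and
$$\kappa_\varepsilon:=\Big(\sum_im_i\gamma_i^{2/3}\Big)^{3/2}=\sum_im_i\gamma_i\omega_i^{-1/2}$$
tends to $\kappa_{d,\theta}$ as $\varepsilon\to0$.

Write $Y-S_nY=Y_1+\dots+Y_I$, where $Y_i$ contains the directions in $\Delta_i$. These fields are independent and stationary, with variances $v_i\approx\sigma_n^2m_i/\omega_i$. The frequencies of $Y_i$ satisfy $|k_l|\le(2^d\langle k\rangle)^{a_i}$. Using $\min(1,y^2)\le|y|^{1/2}$ we get
$$E(Y_i(s)-Y_i(t))^2=O\big(\sigma_n^2\,(N^{a_i}|s-t|)^{1/2}\big).$$
By Dudley's bound and concentration, the maximal oscillation of $Y_i$ over distances $O(N^{-a_i-\varepsilon})$ is $O(\tau_nN^{-\varepsilon/4})$ in every $L_q$, $q<\infty$. We may therefore replace $Y_i$ by the step function $\bar Y_i$ that takes, on each cube of $\mathcal Q_i$, the value of $Y_i$ at the center. We may also ignore the averaging in the definition of $U_n$: it is a contraction in $L_\infty$, and it changes $Y-S_nY$ by $o(\tau_n)$. Moreover, $\sum_i\|\bar Y_i\|_\infty=O(\tau_n)$ in every $L_q$, so events of probability $o(1)$ are negligible.

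The function $T_i=\frac12\sum_{l\le i}\bar Y_l^2/v_l$ is constant on each cube of $\mathcal Q_i$. Call such a cube bad if
$$T_i>(da_i-\theta+(d+2)\varepsilon)L.$$
Since $2T_i$ has a $\chi^2(i)$ distribution, the expected number of bad cubes is at most $N^{\theta-2\varepsilon+o(1)}$. So we may assume that there are fewer than $N^{\theta-\varepsilon}$ of them. For $\theta=0$ this means that there are none.

For a point $t$ let $i(t)$ be the last level at which its cube is bad, and $i(t)=0$ if there is no such level. Put $z_l=|\bar Y_l(t)|/\sqrt{v_lL}$ and $y_l=\sqrt{m_l}\,\gamma_l$. Then
$$\sum_{i(t)<l\le i}(z_l^2-y_l^2)\le2(d+2)\varepsilon\qquad\text{for all }i>i(t).$$
The numbers $c_l=\omega_l^{-1/2}/\gamma_l$ are nonincreasing. Summation by parts gives
$$\sum_{l>i(t)}c_ly_lz_l\le\sum_lc_ly_l^2+\frac12\sum_{l>i(t)}c_l(z_l^2-y_l^2)\le\kappa_\varepsilon+c_1(d+2)\varepsilon,$$
and $c_1$ stays bounded as $\varepsilon\to0$. Since $\sqrt{v_lL}\approx c_ly_l\tau_n$, we obtain
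$$\sup_t\Big|\sum_{l>i(t)}\bar Y_l(t)\Big|\le\big(\kappa_\varepsilon+c_1(d+2)\varepsilon+o(1)\big)\tau_n.\tag{3}$$
This proves (i).

For (ii) it remains to approximate $\sum_{l\le i(t)}\bar Y_l(t)$. On a bad cube of level $i$ put $f_i=\sum_{i'<l\le i}\bar Y_l$, where $i'$ is the preceding bad level, or zero. Put $f_i=0$ elsewhere. The sum in question equals $\sum_if_i(t)$, and $f_i$ is a vector in $\mathbb R^{\mathcal Q_i}$ with at most $\nu/2$ nonzero entries.

We use the following result of Berinde *et al.* (2008). If $y$ is in the kernel of the adjacency matrix of a $(\nu,\eta)$-expander with $\eta<1/2$, then any $\nu/2$ coordinates of $y$ carry at most the fraction $2\eta/(1-2\eta)$ of its $\ell_1$-norm. By duality, the $\ell_\infty$-distance of $f_i$ from the row space is at most $2\eta\|f_i\|_\infty/(1-2\eta)$. This is $O(\tau_n/L)$ in $L_p$. The rows are the indicator functions used for $U_n$, so (ii) follows from (3). $\square$

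**Lemma 5.** *Let $\theta=0$ and $d\ge2$, or $\theta=1$ and $d\ge3$. Then*
$$\liminf_ne_\theta(n,Y)/\tau_n\ge\kappa_{d,\theta}\|w\|_2.$$

*Proof.* We may assume $p=1$ and $\|w\|_2=1$, and we work along a subsequence on which the lower limit is attained. Fix a small $\varepsilon$ with $1/\varepsilon\in\mathbb N$. A number $\delta>0$ will be chosen in Step 5.

Constants $C$ depend only on $d$ and $\varepsilon$, and in particular not on $\delta$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on all fixed data, but they are uniform in $s$ and $t$. All estimates are meant for large $n$.

*Step 1: A finite-dimensional model.* Partition $\Delta$ into finitely many sets $\Delta_c$ with null boundaries, measures $m_c>0$, and diameters at most $\delta$. For $j=(x,c)$ with $x\in\{2\varepsilon,3\varepsilon,\dots,1/\varepsilon\}$ let
$$\mathcal F_j=\{k:z(k)\in\,]x-\varepsilon,x]\times\Delta_c\},\qquad n_j=\#\mathcal F_j\approx\varepsilon m_cn.$$
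Let $\mathcal H$ be the space of real trigonometric polynomials with spectrum in $\bigcup_j\mathcal F_j$. The inner product and norm of $L_2([0,1]^d)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. For each $t$ the vectors
$$\chi_j(t)=n_j^{-1/2}\sum_{k\in\mathcal F_j}e^{2\pi ik\cdot(\,\cdot\,-t)}\in\mathcal H$$
are orthonormal. Let $g$ be standard normal in $\mathcal H$, and define
$$W(t)=\sum_j\beta_j\,(g,\chi_j(t)),\qquad\beta_j=\sqrt{\varepsilon m_c}/x.$$
Comparing Fourier coefficients of the covariances and using Lemma 1, we get $e_\theta(n,Y)\ge(1-o(1))\,\sigma_n\,e_\theta(n,W)$.

For each $n$ let $U$ be any space of dimension at most $n$. If $\theta=0$, let $V$ be any $U$-valued linear function of $g$. If $\theta=1$, let $V=V(g)$ be a measurable best approximation of $W$ from $U$. In both cases $\mathcal E=\|W-V\|_w$ is a seminorm of $g$, so that
$$(E\mathcal E^2)^{1/2}=O(E\mathcal E).\tag{4}$$
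We must bound $E\mathcal E$ from below.

*Step 2: Localization.* Let $Q$ be the orthogonal projector of $\mathcal H$ onto the kernel of the linear map $f\mapsto E((g,f)V)\in U$. Then $P=\mathrm{id}-Q$ has rank at most $n$. Put $\Gamma_{ij}(t)=(Q\chi_i(t),\chi_j(t))$. We have
$$\int\sum_jn_j(1-\Gamma_{jj}(t))\,dt=\operatorname{tr}P\le n.\tag{5}$$
Let $P_{k'k}$ be the matrix of $P$ in the exponential basis. For $i\ne j$,
$$\Gamma_{ij}(t)=-(n_in_j)^{-1/2}\sum_{k\in\mathcal F_i,\ k'\in\mathcal F_j}P_{k'k}\,e^{2\pi i(k'-k)\cdot t}.$$
Each difference $k'-k$ occurs $o(n)$ times by Lemma 3(b), and $\sum|P_{k'k}|^2\le n$. Parseval's identity and the Cauchy-Schwarz inequality give $\int\Gamma_{ij}^2\to0$.

Along a further subsequence, the distribution of $(\Gamma(t),w(t))$ under Lebesgue measure converges weakly. The limit is concentrated on pairs $(\operatorname{diag}(q),w_0)$ with $0\le q_j\le1$ and $\min w\le w_0\le\max w$. By (5) and $\int w^2=1$, some point of its support satisfies
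$$\sum_cm_c\,\omega_c\le w_0^2,\qquad\text{where now }\ \omega_c=\varepsilon\sum_x(1-q_{x,c}).\tag{6}$$
Shrinking neighborhoods of this point sufficiently slowly, we obtain sets $\Omega=\Omega_n$ of measure $|\Omega|\ge1/\ln L$ such that
$$\Gamma(t)\to\operatorname{diag}(q),\qquad w(t)\to w_0\qquad\text{uniformly for }t\in\Omega.\tag{7}$$

*Step 3: The test function.* Let $\tilde\gamma=\min(\sqrt{1-\varepsilon}\,\gamma,1/\varepsilon)$, and let $\gamma_c^2$ be the mean of $\tilde\gamma^2$ over $\Delta_c$. Put $v_c=\varepsilon\sum_xq_{x,c}\,x^{-2}$. Define
$$b_j=\gamma_c\,\beta_j\,(v_c+\varepsilon)^{-1/2}\ \text{ if }q_j>0,\qquad b_j=0\ \text{ otherwise},$$
and
$$\psi(t)=\sqrt L\sum_jb_j\chi_j(t),\qquad h(t)=Q\psi(t),\qquad K(s,t)=(h(s),h(t)).$$
Then
$$b_j^2/n_j\le C/n,\qquad\|h(t)\|^2\le CL,\qquad\sum_xb_{x,c}^2\,q_{x,c}\le m_c\gamma_c^2.\tag{8}$$

Since $y^{-2}$ is decreasing,
$$v_c\ge\int_{2\varepsilon+\omega_c}^{\varepsilon+1/\varepsilon}y^{-2}\,dy\ge(\omega_c+2\varepsilon)^{-1}-\varepsilon.$$
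Therefore
$$\Sigma:=\sum_jb_j\beta_jq_j=\sum_c\frac{m_c\gamma_cv_c}{\sqrt{v_c+\varepsilon}}\ge\sum_cm_c\gamma_c\big((\omega_c+2\varepsilon)^{-1/2}-\sqrt\varepsilon\big).\tag{9}$$
By (1) we have $\sum m_c\gamma_c\le\sqrt{2d}$. Hölder's inequality, (6), and Jensen's inequality now yield
$$\Sigma\ge(w_0^2+2\varepsilon)^{-1/2}\Big(\int\tilde\gamma^{2/3}\,dm\Big)^{3/2}-\sqrt{2d\varepsilon}.\tag{10}$$

For $t\in\Omega$ let $P_t$ be the orthogonal projector onto the span of the vectors $Q\chi_j(t)$ with $q_j>0$. By (7) its rank does not depend on $t$ or $n$. Define
$$M_t(g)=\exp\big((g,h(t))-\|h(t)\|^2/2\big)\cdot1\{\|P_t(g-h(t))\|\le L^{1/4}\}.$$
A shift of $g$ by $h(t)$ shows that $EM_t=\rho_n$ and $E(M_t\,g)=\rho_nh(t)$, where $\rho_n\to1$ does not depend on $t$. Our test function is
$$\mu(t)=\frac{1_\Omega(t)}{|\Omega|}\cdot\frac{M_t(g)-M_t(-g)}2=\frac{1_\Omega(t)}{|\Omega|}\,\rho_n\,(g,h(t))+\mu'(t),$$
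where $\mu'$ contains only chaos components of odd order at least three.

Put $\Phi(s,t)=\max_\pm E\big(M_s(g)M_t(\pm g)\big)$. Dropping the indicators gives
$$\Phi(s,t)\le e^{|K(s,t)|}.\tag{11}$$

*Step 4: Moments of $K$.* We claim that for all even $\ell\ge2$,
$$\iint K(s,t)^\ell\,ds\,dt\le\big(C\ell^{d-1}L^{2-d}\big)^\ell\,L^{d-1}/N.\tag{12}$$
The left-hand side equals
$$\Big\|Q^{\otimes\ell}\int\psi(t)^{\otimes\ell}\,dt\Big\|^2\le\Big\|\int\psi(t)^{\otimes\ell}\,dt\Big\|^2=\int(\psi(t),\psi(0))^\ell\,dt.$$
By (8), the Fourier coefficients of $(\psi(\cdot),\psi(0))$ lie in $[0,CL/n]$. Let $r_0$ be the largest value of $|r(k)|$ on $\bigcup\mathcal F_j$, so that $N/C\le2^{r_0}\le CN$. Let $F$ be the sum, over all $r\in\mathbb N^d$ with $|r|=r_0$, of the product Fejér kernels of orders $2^{r_l+1}$. Its Fourier coefficients are nonnegative, and at least $2^{-d}$ on $\bigcup\mathcal F_j$. So the last integral is at most $(CL/n)^\ell\int F^\ell$.

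Suppose that $2^{-u_l-1}<|t_l|\le2^{-u_l}$ for all $l$, where $u\in\mathbb N^d$, and put $y=|u|-r_0$. The quadratic decay of the Fejér kernel gives
$$F(t)\le CN\sum_{|r|=r_0}4^{-|(r-u)_+|}\le CN(1+|y|)^{d-1}4^{-(-y)_+}.$$
Here we used that $|(r-u)_+|=i$ forces $i\ge(-y)_+$ and leaves at most $(2i+2|y|+1)^{d-1}$ choices of $r$. The points with a given $y$ have measure at most $C(L+|y|)^{d-1}2^{-y}/N$. Hence
$$\int F^\ell\le(CN)^\ell\,\frac{L^{d-1}}N\sum_{y\in\mathbb Z}(1+|y|)^{(d-1)(\ell+1)}2^{-|y|}\le(CN\ell^{d-1})^\ell\,\frac{L^{d-1}}N,$$
which proves (12).

Apply the same argument to $\sqrt L\chi_i$ and $\sqrt L\chi_j$, with the Cauchy-Schwarz inequality in $\mathcal H^{\otimes6}$. This gives
$$\iint\big(L\,(Q\chi_i(s),\chi_j(t))\big)^6\,ds\,dt=O(L^{11-5d}/N).\tag{13}$$

For $d=2$ put $x_0=1/4$. Let $d\ge3$. For $y\in\mathbb N$, Markov's inequality and (12) with $\ell=6y$ show that $\{|K|>y\}$ has measure at most $(C_1(y/L)^{d-2})^{6y}L^{d-1}/N$, where $C_1$ depends only on $d$ and $\varepsilon$. Choose $0<x_0\le1/4$ with $C_1x_0^{d-2}\le1/e$. Then
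$$\iint_{1<|K|\le x_0L}e^{2|K|}\le\frac{L^{d-1}}N\sum_{y\ge1}e^{2y+2}\,e^{-6(y-1)}\big(C_1(y/L)^{d-2}\big)^6=O(L^{11-5d}/N).\tag{14}$$

*Step 5: Large values of $K$.* We show that $\delta$ can be chosen such that
$$\sup_{s\in\Omega}\int_{\{t\in\Omega:\,|K(s,t)|>x_0L\}}\big(\Phi(s,t)+|K(s,t)|\big)\,dt\le N^{-\theta-\delta}.\tag{15}$$
Fix $s$, and let $f(t)=K(s,t)=(h(s),\psi(t))$. By (8), $\|f\|\le CL/\sqrt n$. Decompose $f=\sum_rf_r$ according to the dyadic blocks that meet $\bigcup\mathcal F_j$. There are at most $CL^{d-1}$ such blocks, and $N/C\le2^{|r|}\le CN$ for each of them.

Summing over the dyadic boxes $\mathcal B$ with sides $2^{-r_l}$, we have
$$\sum_{\mathcal B}\sup_{\mathcal B}|f_r|^2\le C\,2^{|r|}\|f_r\|^2.\tag{16}$$
To see this, apply in each variable the bound $\sup|u|^2\le2b^{-1}\int|u|^2+2b\int|u'|^2$ for intervals of length $b$, and use Parseval's identity. Consequently the set
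$$E_r=\{t:|f_r(t)|>L^{-1}2^{|r|/2}\|f_r\|\}$$
meets at most $CL^2$ of these boxes.

Let $\bar r(t)$ be the coordinatewise maximum of all $r$ with $t\in E_r$, or zero if there is no such $r$. Put $\alpha(t)=\bar r(t)/\log_2N$. This vector takes $O(L^d)$ values. The maximum is already attained by $d$ blocks, and an intersection of $d$ corresponding boxes has volume at most $2^{-|\bar r(t)|}$. Hence
$$|\{t:\alpha(t)=\alpha\}|\le N^{-|\alpha|+o(1)}.\tag{17}$$

By the Cauchy-Schwarz inequality,
$$\sum_{r\not\le\bar r(t)}|f_r(t)|\le L^{-1}\Big(\sum_r2^{|r|}\Big)^{1/2}\|f\|\le C.\tag{18}$$
Write $\alpha=\alpha(t)$. At most $C(1+L(|\alpha|-1)_+)^{d-1}$ of our blocks satisfy $r\le\bar r(t)$. Using (16) for these blocks, we get
$$|f(t)|\le C+CL\big((|\alpha|-1)_++1/L\big)^{(d-1)/2}.$$
Thus $|f(t)|>x_0L$ implies $|\alpha|\ge1+c_0$, where $c_0>0$ depends only on $d$ and $\varepsilon$. We set $\delta=\varepsilon c_0/(4d)$.

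For such a point $t\in\Omega$ split $h(t)=h'+h''$. Here $h'$ collects the terms $j=(x,c)$ for which $\Delta_c$ contains the direction of one of our blocks $r\le\bar r(t)$. These sets $\Delta_c$ lie in $\{\xi:\xi_l\le\alpha_l+2\delta\text{ for all }l\}$. By (7), (8), and (1),
$$\|h'\|^2/2\le\big((1-\varepsilon)(|\alpha|-\theta)+2d\delta+o(1)\big)L.$$
Furthermore, $(h(s),h'')$ is a sum of terms $f_r(t)$ with $r\not\le\bar r(t)$, so it is bounded by (18).

If $M_t(g)\ne0$ then $(g,h')\le(h(t),h')+O(L^{3/4})$. Therefore
$$M_t(g)\le\exp\big(\|h'\|^2/2+o(L)\big)\cdot\exp\big((g,h'')-\|h''\|^2/2\big).$$
It follows that
$$\Phi(s,t)\le\exp\big(\|h'\|^2/2+|(h(s),h'')|+o(L)\big)\le N^{(1-\varepsilon)(|\alpha|-\theta)+2d\delta+o(1)}.$$
Together with (17) and $|K|\le CL$, this bounds the integral in (15) by $N^{-\theta-\varepsilon c_0+2d\delta+o(1)}$. So (15) holds.

*Step 6: Two properties of the test function.* Let $\bar M=|\Omega|^{-1}\int_\Omega M_t\,dt$. If $|K|\le x_0L$ then $\Phi\le1+N^{1/4}|K|$ by (11). Moreover, $\iint|K|\le CL/\sqrt n$. Hence (15) gives
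$$E\bar M^2\le1+|\Omega|^{-2}\big(CLN^{1/4}/\sqrt n+N^{-\delta}\big)\to1.$$
Since $E\bar M\to1$, we conclude that
$$\int|\mu(t)|\,dt\le\tfrac12\big(\bar M(g)+\bar M(-g)\big)\to1\quad\text{in quadratic mean}.\tag{19}$$

Now let $\theta=1$ and $d\ge3$, and let $\Pi$ be the orthogonal projector of $L_2([0,1]^d)$ onto $U$. We claim that
$$E\|\Pi\mu'\|^2\to0.\tag{20}$$
For $s,t\in\Omega$ put $\Psi(s,t)=|\Omega|^2E(\mu'(s)\mu'(t))$. Then $|\Psi|\le\Phi+|K|\le2e^{|K|}$.

Let $M_t^{(i)}$ be the component of $M_t$ in the $i$th chaos. Since $M_t$ is a function of $P_tg$, this component is given by a tensor in the $i$th tensor power of the range of $P_t$. Thus
$$|\Psi(s,t)|\le\sum_{i\ge3}\|P_sP_t\|^i\,\big(E(M_s^{(i)})^2\,E(M_t^{(i)})^2\big)^{1/2}.$$
If $g'$ is a copy of $g$ with correlation $1/L$, then Mehler's formula and (8) give
$$\sum_iL^{-i}E(M_t^{(i)})^2=E\big(M_t(g)M_t(g')\big)\le e^{\|h(t)\|^2/L}\le C.$$
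Hence $|\Psi|\le C(L\|P_sP_t\|)^3$ if $L\|P_sP_t\|\le1$. On $\{|K|\le1\}$ the same bound holds without this restriction, because $|\Psi|\le2e$ there.

By (7), $\|P_sP_t\|=O(\max_{i,j}|(Q\chi_i(s),\chi_j(t))|)$. So (13) and (14) imply
$$\iint_{\Omega^2\cap\{|K|\le x_0L\}}\Psi^2=O(L^{11-5d}/N).$$
The kernel of $\Pi$ satisfies $\iint\Pi^2=\int\Pi(t,t)\,dt\le n$ and $2|\Pi(s,t)|\le\Pi(s,s)+\Pi(t,t)$. Use the Cauchy-Schwarz inequality on $\{|K|\le x_0L\}$, and (15) on the complement. We obtain
$$E\|\Pi\mu'\|^2=|\Omega|^{-2}\iint_{\Omega^2}\Psi\,\Pi\le(\ln L)^2\big(O(L^{5-2d})+nN^{-1-\delta}\big).$$
Since $d\ge3$, this proves (20).

*Step 7: Conclusion.* By the definition of $Q$ we have $E((g,h(t))V)=0$. Therefore, by (7),
$$E(\mu-\mu',W-V)=E(\mu-\mu',W)=\sqrt L\,(\Sigma+o(1)).$$
By (4), (7), and (19),
$$E(\mu,W-V)\le(1/w_0+o(1))\,E\mathcal E.$$
If $\theta=0$, then $W-V$ lies in the first chaos and $E(\mu',W-V)=0$. If $\theta=1$, we use $\Pi V=V$ and the fact that $W$ lies in the first chaos. Together with (4) and (20) this gives
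$$E(\mu',W-V)=-E(\Pi\mu',V)=E(\Pi\mu',W-V)=o(E\mathcal E).$$
In both cases,
$$\liminf_nE\mathcal E/\sqrt L\ge w_0\Sigma.\tag{21}$$
Insert (10) and let $\varepsilon\to0$. The resulting bound tends to $\kappa_{d,\theta}$, uniformly for $\min w\le w_0\le\max w$. $\square$

*Proof of Theorems 1 and 2.* Let $T=\{0,1/M,\dots,1\}$. Let $R_l^T$ be the conditional covariance of a process with kernel $R_l$, given its values on $T$, and let $S^T$ be the corresponding kernel for the Brownian bridge. Müller-Gronbach and Ritter (1995, Lemma 2) show that (A)–(C) imply
$$(1-c/M)\,S^T\ll R_l^T\ll(1+c/M)\,S^T,\tag{22}$$
with $c$ independent of $M$.

Let $X^T$ have the covariance $\bigotimes_lR_l^T$. Let $I_T$ denote piecewise linear interpolation on $T$, and put $Y^T=(\mathrm{id}-I_T)^{\otimes d}Y$. This field has the covariance $(S^T)^{\otimes d}$.

Each kernel $R_l-R_l^T$ is positive semidefinite and of finite rank. By telescoping, $X$ can be realized as $X^T$ plus finitely many fields $f(t_l)Z$. Here $f$ is continuous, and $Z$ is a field in the other $d-1$ variables with covariance $\ll\bigotimes_{i\ne l}R_i$. Likewise $Y-Y^T$ is a finite sum of fields $f(t_l)Z$, where $Z$ is a bounded linear image of the periodic field in $d-1$ variables.

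All these fields satisfy
$$e_0(n,Z)=O\big(n^{-1/2}(\ln n)^{d-3/2}\big).$$
For $d=2$ this follows from Theorem 1 of the cited paper, which gives errors $O((\ln n/n)^{1/2})$ under (A)–(C). For $d>2$ it follows by induction from the present proof. Hence $\lceil n/\ln n\rceil$ additional dimensions reduce $X-X^T$ and $Y-Y^T$ to $o(\tau_n)$.

By Lemma 1(b), the lower and upper limits of $e_\theta(n,\cdot)/\tau_n$ are thus the same for $X$ and $X^T$, and the same for $Y$ and $Y^T$. By (22) and Lemma 1(a), those for $X^T$ and $Y^T$ agree up to factors $(1\pm c/M)^{d/2}$. Letting $M\to\infty$, we see that they are the same for $X$ and $Y$. Lemma 5 now yields the lower bounds.

For $w=1$ the upper bounds follow from Lemma 4. They hold for every $p$, and also for the field $Z=Y^{\{0,1\}}$, which vanishes on the boundary of the cube. Its approximations $V$ may be assumed to vanish there, too. Indeed, a cutoff function $0\le\chi\le1$ gives
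$$\|Z-\chi V\|_\infty\le\|(1-\chi)Z\|_\infty+\|Z-V\|_\infty,$$
and the first term can be made arbitrarily small in $L_p$.

For general $w$, note that $Y^T$ consists of $M^d$ rescaled copies of $M^{-d/2}Z$, one on each subcube. Let $w_i$ be the maximum of $w$ on the $i$th subcube, and spend $\lfloor nw_i^2/\sum_lw_l^2\rfloor$ dimensions there. Fix $q\ge p$. Each local error can be made at most
$$(\kappa_{d,\theta}+o(1))\Big(M^{-d}\sum_lw_l^2\Big)^{1/2}\tau_n$$
in $L_q$. The $L_p$-norm of the maximum of the local errors exceeds this by at most the factor $M^{d/q}$. Let $n$, then $q$, and then $M$ tend to infinity. This gives the upper bounds. The strict inequality between the constants is part of Lemma 2. $\square$

*Proof of Theorem 3.* In view of Lemma 4, only (iii) remains. If $d=2$ then $I=1$ and $\omega_1=1$. So $\Lambda_n=\{k:\langle k\rangle\le N\}$ for every $\varepsilon$, and (i) and Lemma 5 apply.

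Let $d\ge3$. In the proof of Lemma 5 take for $V$ the partial sum of $W$ over $\langle k\rangle\le N$. Then $\omega_c\le1$ for every $c$. By Lemma 1(a), (9), and (21), the error for $Y$ is at least $(\int\gamma_0\,dm-o(1))\tau_n$. Since $\gamma_0$ is not constant, $\int\gamma_0\,dm>\kappa_{d,0}$. $\square$

*Proof of Theorem 4.* We have $\frac34\,8^{s_j}\le\#\mathcal G_j\le8^{s_j}$. Level $j\ge J$ therefore contributes at most $\#\mathcal G_j-1\le2^{2J-j}$ dimensions, which gives the bound for $\dim U^J$. Moreover, $D_j\le7\cdot4^{j-J}$.

The conditional mean of $X$ given $X(0)$ and $X(1)$ lies in $U^J$. By (22) with $M=1$ and Lemma 1(a), it suffices to treat $w=1$ and the Brownian bridge
$$\sum_{j\ge0}2^{-j/2-1}\sum_{i=1}^{2^j}g_{j,i}\,\varphi_{j,i},$$
where the $g_{j,i}$ are independent and standard normal. Put
$$\rho_j=\min_f\max_i|g_{j,i}-f(y_i)+f(x_i)|.$$
By duality, $\rho_j$ is the maximum of $\sum_ig_{j,i}u_i$ over all circulations $u$ on the graph with $\sum_i|u_i|\le1$. Every circulation decomposes into cycles without cancellation. So $\rho_j$ is at most the largest absolute signed mean of the $g_{j,i}$ along a cycle. Here edges may be traversed in either direction, and loops count as cycles.

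The matrices $A$ and $A^\top$ generate a free group, see Margulis (1982). Hence the $A_\nu$ freely generate a subgroup of $SL_2(\mathbb Z)$. A cycle of length $\ell$ gives a reduced word of length $\ell$ in the $A_\nu^{\pm1}$. This word differs from the identity matrix but is congruent to it modulo $2^{s_j}$. The row sum norm of $A_\nu^{\pm1}$ is at most $27D_j^2$, so that $(27D_j^2)^\ell\ge2^{s_j}-1$.

Thus, if there is a cycle of length $\ell$ at all, then $\#\mathcal G_j\le(28D_j^2)^{3\ell}$. The number of oriented cycles of this length is then at most $\#\mathcal G_j\,(2D_j)^\ell\le(CD_j^7)^\ell$, with an absolute constant $C$. Each signed mean is centered normal with variance $1/\ell$. Consequently
$$P(\rho_j>x)\le\sum_{\ell\ge1}\big(CD_j^7\,e^{-x^2/2}\big)^\ell,$$
and $(E\rho_j^p)^{1/p}=O(\sqrt{\ln(2D_j)})=O(\sqrt{j-J+1})$.

The hat functions of one level do not overlap. So the error is at most
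$$\sum_{j\ge J}2^{-j/2-1}(E\rho_j^p)^{1/p}=O(2^{-J/2}).\qquad\square$$

## REFERENCES

N. Berestycki, An elementary approach to Gaussian multiplicative chaos, Electron. Commun. Probab. **22** (2017), no. 27.

R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, in: Proc. 46th Allerton Conference (2008) pp. 798–805.

D. Bilyk, S. Neumayer, and T. Ullrich, The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$, arXiv:2611.09495 (2026).

E. Bolthausen and N. Kistler, On a nonhierarchical version of the generalized random energy model, Ann. Appl. Probab. **16** (2006) 1–14.

J. Creutzig, Relations between classical, average, and probabilistic Kolmogorov widths, J. Complexity **18** (2002) 287–303.

B. Derrida, A generalization of the random energy model which includes correlations between energies, J. Physique Lett. **46** (1985) 401–407.

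V. Guruswami, J. R. Lee, and A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, Combinatorica **30** (2010) 47–68.

V. Guruswami, C. Umans, and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh-Vardy codes, J. ACM **56** (2009), Art. 20.

S. Janson, Gaussian Hilbert Spaces (Cambridge University Press, Cambridge, 1997).

J.-P. Kahane, Sur le chaos multiplicatif, Ann. Sci. Math. Québec **9** (1985) 105–150.

B. Käßemodel, K. Pozharska, and T. Ullrich, Smolyak is sharp in the uniform norm: Gelfand widths and best hyperbolic cross approximation of mixed Hölder-Zygmund spaces, arXiv:2612.39499 (2026).

T. Kühn and W. Linde, Optimal series representation of fractional Brownian sheets, Bernoulli **8** (2002) 669–696.

M. Ledoux and M. Talagrand, Probability in Banach Spaces (Springer, Berlin, 1991).

Y. Ling and H. Wang, Average and probabilistic linear widths of sequence spaces with a Gaussian measure, arXiv:2611.14216 (2026).

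V. E. Maiorov, Average $n$-widths of the Wiener space in the $L_\infty$-norm, J. Complexity **9** (1993) 222–230.

V. E. Maiorov and G. W. Wasilkowski, Probabilistic and average linear widths in $L_\infty$-norm with respect to $r$-fold Wiener measure, J. Approx. Theory **84** (1996) 31–40.

G. A. Margulis, Explicit constructions of graphs without short cycles and low density codes, Combinatorica **2** (1982) 71–78.

T. Müller-Gronbach and K. Ritter, Uniform reconstruction of Gaussian processes, Preprint (1995); published in Stochastic Processes Appl. **69** (1997) 55–70. Numbering refers to the preprint.

A. Papageorgiou and G. W. Wasilkowski, On the average complexity of multivariate problems, J. Complexity **6** (1990) 1–23.

K. Ritter, G. W. Wasilkowski, and H. Woźniakowski, Multivariate integration and approximation for random fields satisfying Sacks-Ylvisaker conditions, Ann. Appl. Probab. **5** (1995) 518–540.

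M. Talagrand, The small ball problem for the Brownian sheet, Ann. Probab. **22** (1994) 1331–1354.

V. N. Temlyakov, An inequality for trigonometric polynomials and its application for estimating the entropy numbers, J. Complexity **11** (1995) 293–307.
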